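# Rank tracking and visit schedules: minimax centile charts from two visits per patient

Claude

*Autonomous unpublished manuscript*

*Abstract:* Centile charts can serve as external controls in rare disease trials, on the premise that an untreated patient keeps his percentile rank. We study what this premise is worth for estimating the chart when each of $n$ patients is seen twice, zero is absorbing, and enrollment is left truncated. For every distribution of the gap between visits, we give an explicit rate in terms of its characteristic function and the probability $\delta$ of crossing a centile. One estimator and confidence band attain this rate without knowing $\delta$. The rate is minimax up to a logarithm whenever it does not exceed $\delta$. For lattice gaps and for gaps with a density, it is minimax for all $\delta$. Under exact tracking with twice differentiable centiles, gaps with a density give the whole chart at rate $n^{-1/2}$ and match scores across ages at rate $(\log n/n)^{2/3}$. With a fixed gap, no method improves on $(\log n/n)^{2/5}$. We also obtain an efficacy test that remains valid when tracking fails.

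## 1. Introduction

Trials in rare progressive diseases often have no placebo arm, and treated patients are compared with a natural history cohort instead. In Duchenne muscular dystrophy (DMD) the comparison must allow for age, because motor scores first rise and then fall to zero, where they stay. Wang, Zhang and Wei (2024) proposed to summarize the cohort by a zero-inflated kernel quantile (ZIKQ) chart, and proved its pointwise consistency. They used the chart to test efficacy and to select patients. Both uses rest on a hypothesis that we call *tracking*: an untreated patient stays on his centile curve.

Tracking plays no part in the kernel fit, which pools visits by age, as do the charts of Cole and Green (1992) and Wei et al. (2006). Yet tracking says that each pair of visits lies on one of the curves being estimated. How much is this information worth, and can the chart be used safely when tracking is only approximate?

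Earlier work suggests that it is worth a constant factor. For independent observations and smoothness $\beta$, the optimal uniform rate is $(\log n/n)^{\beta/(2\beta+1)}$ (Stone, 1982). Modeling a fixed within-subject correlation lowers the variance but leaves the rate unchanged (Welsh, Lin and Carroll, 2002; Wang, 2003); see Kim and Cho (2018) for quantiles. For mean curves, the root-$n$ rate requires about $n^{1/(2\beta)}$ visits per subject (Cai and Yuan, 2011). Wei and He (2006, rejoinder) noted the lack of an efficiency theory for marginal longitudinal quantiles. Dawson and Müller (2018) reconstruct quantile trajectories from short follow-up, but they assume autonomous dynamics and observed slopes, and obtain smoothing rates.

We show that tracking changes the rate, by an amount that the visit schedule determines. Under exact tracking, two irregularly spaced visits reproduce to first order the chart that lifelong follow-up of the patients enrolled young would give. Visits exactly six months apart give no gain in rate. A single formula connects these cases and covers approximate tracking.

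Several ideas are borrowed. Matching ranks across time underlies the method of Athey and Imbens (2006), and D'Haultfœuille and Février (2015) chain such matches to prove identification. Differencing out a subject effect is standard in nonparametric panel models (Henderson, Carroll and Li, 2008). That irregular sampling removes aliasing goes back to Shapiro and Silverman (1960). Our weights come from the duality of optimal recovery (Donoho, 1994), and the exponent $\beta/(\beta+1)$ below is that of noiseless boundary estimation (Korostelev and Tsybakov, 1993).

Section 2 presents the model and the estimator, and Section 3 the main theorems. Section 4 evaluates the rate for specific schedules. Section 5 treats efficacy testing and enrollment, and Section 6 discusses limitations. Proofs are in the Supplement.

## 2. Methodology

### 2.1 Statistical model for approximate tracking

Rescale age $t$ and the score $Y(t)$ to $[0,1]$. Write
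$$F(y\mid t)=P\{Y(t)\le y\},\quad S(t)=1-F(0\mid t),\quad Q(\tau\mid t)=\min\{y\in[0,1]:F(y\mid t)\ge\tau\}.$$
We have two targets. The first is the chart $F$, which includes the survival function $S$. The second is the *equivalent score*
$$R(t,y)=Q\{F(y\mid t)\mid 0\},$$
the score at age $0$ on the centile through $(t,y)$. A patient gains rank exactly when his equivalent score increases.

A patient *crosses* the $\tau$th centile between ages $s$ and $t$ if exactly one of $Y(s)>Q(\tau\mid s)$ and $Y(t)>Q(\tau\mid t)$ holds. We let $\delta$ be an unknown bound on the probability of crossing between visits. Exact tracking, $Y(t)=Q(U\mid t)$ with $U$ uniform, has $\delta=0$. The value $\delta=1$ imposes no restriction.

Each patient is seen at ages $T$ and $T+\Delta$. The protocol specifies a gap distribution $\nu$ on $[a_1,a_2]$, where $a_1>0$. Entry ages are uniform, except that patients already at zero are not enrolled.

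Fix $\beta\ge1$ and $L>0$, and put $k=\lceil\beta\rceil-1$. Let $\mathcal H_b$ consist of the functions $q:[0,b]\to[0,1]$ with $|q^{(k)}(t)-q^{(k)}(s)|\le L|t-s|^{\beta-k}$. The method also uses a density bound $B\ge2$, and an age $b_0\in[2a_2,1]$ before which no patient reaches zero.

Throughout, $c$ and $C$ are positive constants that depend only on $(\beta,L,B,b_0,a_1,a_2)$, and $n$ exceeds such a constant. We write $\operatorname{osc}f=\sup f-\inf f$, and $\bar f_I$ for the average of $f$ on an interval $I$.

### 2.2 Estimation of the chart from centile crossings

Fix $(t_0,y_0)$, let $b=\max(t_0,b_0)$, and let $q$ be the centile curve on $[0,b]$ through this point. For a candidate curve $\psi$, put
$$X=1\{Y(T)>\psi(T)\},\qquad X'=1\{Y(T+\Delta)>\psi(T+\Delta)\}.$$
We use statistics of the form
$$\xi=v(T,\Delta)(X'-X)+u(T)X,\tag{2.1}$$
where $v(t,x)$ vanishes for $t+x>b$ and $u(t)$ vanishes for $t>a_2$. The mean of $\xi$ is proportional to $A_{u,v}(e)$, where $e(t)=1-F\{\psi(t)\mid t\}$ and
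$$A_{u,v}(f)=\int\!\!\int_0^{b-x}v(t,x)\{f(t+x)-f(t)\}\,dt\,\nu(dx)+\int_0^{a_2}u(t)f(t)\,dt .$$
No survival correction is needed, since a patient lost to truncation would have contributed zero. When $\psi$ is near $q$ and $\delta$ is small, $X'-X$ is rarely nonzero. Each improvement of $\psi$ therefore reduces the noise in the next step.

Let $\eta=1/(104B^6)$, and let $C_0$ be the constant in Lemma 1 of the Supplement. Start with the band $[0,1]$ at every age and with $\epsilon=1$. Then repeat the following round.

1. Choose $\psi\in\mathcal H_b$ in the band with $\psi(t_0)=y_0$.
2. Divide $[0,b]$ into equal blocks of length $h\in[h_\epsilon/2,h_\epsilon]$, where $h_\epsilon=\eta\epsilon^{1/\beta}/C_0$. Let $I_0$ be the block containing $t_0$.
3. From patients not used in earlier rounds, compute an average $\bar\xi_I$ of (2.1) for every block $I$, as in Section 2.3.
4. At each $t\in I$, keep the points of the band within $\epsilon/(8B^3)$ of the segment joining $\psi(t)+\bar\xi_I/(2B^2)$ and $\psi(t)+B\bar\xi_I$. Multiply $\epsilon$ by $1-1/(4B^3)$.

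Stop when the patients run out, no $\psi$ exists, or $\epsilon<1/n$. Let $\hat R(t_0,y_0)$ be any point of the final band at age $0$, or zero if it is empty.

Run this procedure on the same data for each point of $\{0,1/n,\dots,1\}^2$, and extend $\hat R$ by the nearest grid point. Let $\hat\epsilon$ be the largest final $\epsilon$ plus $B^2(1+C_0)/n$. Writing $Y_i$ for the first score of patient $i$ and $n_0=\#\{i:T_i\le b_0\}$, we estimate the chart by
$$\hat F(y\mid t)=\frac1{n_0}\sum_{i:T_i\le b_0}1\{\hat R(T_i,Y_i)\le\hat R(t,y)\},$$
with $0/0=0$.

### 2.3 Selection of weights and batch sizes

Let $\|u\|$ and $\|v\|$ be the $L^2$ norms for the measures appearing in $A_{u,v}$. For each block $I$ and each $\lambda\in\{2^j/n:j\ge0\}\cap(0,2]$, minimize $\|u\|^2+\lambda\|v\|^2$ subject to the closed convex constraint
$$|\bar f_I-\bar f_{I_0}-A_{u,v}(f)|\le\eta\operatorname{osc}f\quad\text{for all bounded Borel }f\text{ on }[0,b].\tag{2.2}$$
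Put $M=(\|u\|^2+\epsilon\|v\|^2)/(\eta\epsilon)$. Before forming (2.1), replace by zero all values of $u$ and $v$ that exceed $M$ in absolute value.

Draw fresh batches of $m=2,4,8,\dots$ patients. With $\ell=7\log n$, accept a batch if for every block some $\lambda$ gives
$$2\big(\overline{\xi^2}\,\ell/m\big)^{1/2}+19M\ell/m\le\eta\epsilon,\tag{2.3}$$
where the bar is the batch average. The corresponding average of $\xi$ is $\bar\xi_I$. No step uses $\delta$.

## 3. Minimax rates and confidence bands

**Assumptions A (for the chart):**

- (A1) For $s<t$, $Y(s)=0$ implies $Y(t)=0$ almost surely. Also $S(b_0)=1$.
- (A2) $B^{-1}|y-y'|\le|F(y\mid t)-F(y'\mid t)|\le B|y-y'|$ for all $t,y,y'\in[0,1]$.
- (A3) If $b\ge b_0$ and $\tau\ge F(0\mid b)$, the restriction of $Q(\tau\mid\cdot)$ to $[0,b]$ belongs to $\mathcal H_b$.

**Assumption B (for tracking):** If $t-s\in[a_1,a_2]$ and $\tau\ge F(0\mid t)$, the probability of crossing the $\tau$th centile between $s$ and $t$ is at most $\delta$.

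**Assumption C (for sampling):** The pair $(T,\Delta)$ is independent of $Y(\cdot)$, with law proportional to $1(0\le t\le1-x)\,dt\,\nu(dx)$. The data are $n$ independent draws of $\{T,\Delta,Y(T),Y(T+\Delta)\}$, conditional on $Y(T)>0$.

Condition (A3) asks for smoothness only until a curve reaches zero. The curves need not be monotone, and the process need not be Markov. Assumption C describes a prevalent cohort with constant birth incidence. Let $\mathcal P_\delta$ be the class of laws satisfying Assumptions A and B.

The schedule enters the results through
$$\Lambda(\omega)=\int\sin^2(\pi\omega x)\,\nu(dx),\qquad d(K,\lambda)=\max_{a_1\le p\le a_2}\sum_{k=1}^K\frac{\lambda}{\lambda+\Lambda(k/p)}.$$
When $\Lambda(\omega)$ is small, a ripple of frequency $\omega$ in the chart moves both scores of a patient almost equally, so crossings do not reveal it. Thus $d$ counts the frequencies that remain hidden at noise level $\lambda$. For $m\ge1$ define
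$$r(m,\delta)=K_*^{-\beta},\qquad K_*=\max\{K\in\mathbb N:K^{2\beta}d(K,\delta+K^{-\beta})\le m\},\tag{3.1}$$
and put $r_n=r(n/\log n,\delta)$. Since $K\lambda/3\le d(K,\lambda)\le K$ for $\lambda\le2$,
$$c\,m^{-\beta/(\beta+1)}\le r(m,\delta)\le C\,m^{-\beta/(2\beta+1)}.\tag{3.2}$$
Moreover $r_n\le C(\log n)\,r(n,\delta)$, because $K^\beta d(K,\delta+K^{-\beta})$ increases with $K$.

Let $\mathbb U$ be the empirical distribution function of the unobserved ranks $F(Y_i\mid T_i)$ of the patients with $T_i\le b_0$.

**Theorem 1.** *For every $\nu$, every $\delta\in[0,1]$ and every law in $\mathcal P_\delta$, the following hold.*

*(i) With probability at least $1-1/n$, $\ \|\hat R-R\|_\infty\le\hat\epsilon\le Cr_n$.*

*(ii) With probability at least $1-\alpha-1/n$,*
$$\|\hat F-F\|_\infty\le\{\log(2/\alpha)/(2n_0)\}^{1/2}+2B\hat\epsilon .$$

*(iii) If $n^{1/2}r_n\to0$, then $\|\hat F-\mathbb U\circ F\|_\infty=o_p(n^{-1/2})$. For a fixed law, $n_0^{1/2}(\hat F-F)$ then converges weakly to $\mathbb B\circ F$, where $\mathbb B$ is a Brownian bridge.*

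The bands cover whether or not tracking holds, and they narrow when it does. Under exact tracking, $\mathbb U\circ F$ is the empirical chart of the $n_0$ patients had each been observed at every age.

Let $\mathcal M_R=\inf_{\tilde R}\sup_{\mathcal P_\delta}E\|\tilde R-R\|_\infty$, and define $\mathcal M_F$ likewise. These infima include estimators that know $\delta$.

**Theorem 2.** *(i) For every $\nu$ and $\delta$, $\ \mathcal M_R\le Cr_n$ and $\mathcal M_F\le C(n^{-1/2}+r_n)$. If $\delta\ge r(n,\delta)$, then also*
$$\mathcal M_R\ge c\,r(n,\delta),\qquad\mathcal M_F\ge c\{n^{-1/2}+r(n,\delta)\}.$$

*(ii) We have*
$$\mathcal M_R\asymp r_n,\qquad\mathcal M_F\asymp n^{-1/2}+r_n$$
*in each of the following cases:*

- *(a) $\nu$ is arbitrary, and $\delta\ge r_n\ge n^{-1/2+\gamma}$ for a fixed $\gamma>0$;*
- *(b) $\nu$ is lattice, that is, supported on $s\mathbb Z$ for some $s>0$, and $\delta\in[0,1]$;*
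- *(c) $\nu$ has a nonzero absolutely continuous part, and $\delta\in[0,1]$.*

*The constants may also depend on $\gamma$ in (a), and on $\nu$ in (b) and (c). They do not depend on $\delta$.*

The upper bound rests on an inequality, valid for every $\nu$, that bounds the difference between two local averages of a function in terms of its changes between visits. The main lower bound perturbs the chart along the hidden frequencies, weighted as in $d$.

## 4. Comparison of visit schedules

Formula (3.1) can be evaluated for the schedules of practical interest.

**Corollary 1.** *(i) (Fixed calendar.) If $\nu$ is lattice, then $r_n\asymp(\log n/n)^{\beta/(2\beta+1)}$ for every $\delta$. If $\nu$ is not lattice and $\delta=\delta_n\to0$, then $r_n$ is of smaller order.*

*(ii) (Irregular visits.) If $\nu$ has a nonzero absolutely continuous part, then*
$$r_n\asymp\Big(\frac{\delta\log n}{n}\Big)^{\beta/(2\beta+1)}+\Big(\frac{\log n}{n}\Big)^{\beta/(\beta+1)}.$$

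*(iii) (Visit windows.) If $\nu$ is uniform on $[x_0-\kappa,x_0+\kappa]$, then, uniformly in $\kappa$ and $\lambda\le2$,*
$$d(K,\lambda)\asymp K\lambda+\min(K,\ \lambda^{1/2}/\kappa,\ \lambda/\kappa^2).$$

*(iv) (Finitely many gaps.) Let the support of $\nu$ be $j$ points that are linearly independent over $\mathbb Q$. For fixed $\delta>0$ and all large $n$, both minimax risks are of order $\{\rho_j(\delta)\log n/n\}^{\beta/(2\beta+1)}$, with constants free of $\delta$, where*
$$\rho_1=1,\qquad\rho_2=\delta^{1/2},\qquad\rho_3=\delta\log(e/\delta),\qquad\rho_j=\delta\quad(j\ge4).$$

By (i), exact tracking improves the minimax rate if and only if the gaps are not lattice. By (ii), irregular visits multiply the effective sample size by $1/\delta$ until a noiseless limit is reached. If $\beta>1$ and $\delta=o(n^{-1/(2\beta)}/\log n)$, Theorem 1(iii) applies. In particular, $S$ is then estimated at the root-$n$ rate although no absorption time is observed exactly.

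Part (iii) gives a design rule. The extra term caused by a narrow window stays bounded once $\kappa$ is of order $\delta^{1/2}$.

In (iv), the ages linked by repeated gaps form a network resembling $\mathbb Z^{j-1}$. The full gain appears exactly when random walk on that lattice is transient; see Doyle and Snell (1984) for Pólya's theorem.

## 5. Clinical use of the chart

### 5.1 Testing treatment efficacy

Wang, Zhang and Wei (2024) apply the signed-rank test to changes in percentile rank. This test can fail for arbitrarily small $\delta$, even with a known chart. For $0<\delta\le1/2$, the process $Y(t)=(U+\delta t/2)\bmod1$ belongs to $\mathcal P_\delta$. Between ages $s<t$ its rank changes by $p=\delta(t-s)/2$ with probability $1-p$, and by $p-1$ otherwise. The mean change is zero. Yet with $N$ patients the signed-rank sum divided by $N^2$ tends to $(1-p)^2-1/2>0$, so the rejection probability tends to one.

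Counting crossings avoids this problem. Consider $N$ new independent patients with scores $Y_{i0},Y_{i1}$ at fixed ages $s_i<t_i$. Patient $i$ is recruited subject to $Y_{i0}>l_i$, where the bar $l_i\in[0,1)$ may depend on his age and on the natural history data. The null hypothesis is that $(Y_{i0},Y_{i1})$ has the law of $\{Y(s_i),Y(t_i)\}$ given $Y(s_i)>l_i$.

Fix a reference score $z\in(0,1)$ and define
$$D_i=1\{Y_{i1}>0,\ R(t_i,Y_{i1})>z\}-1\{R(s_i,Y_{i0})>z\},$$
$$\hat D_i=1\{Y_{i1}>0,\ \hat R(t_i,Y_{i1})>z+\hat\epsilon\}-1\{\hat R(s_i,Y_{i0})>z-\hat\epsilon\}.$$
In the manner of McNemar's test, reject when $\sum\hat D_i>\{2\log(1/\alpha)\sum\hat D_i^2\}^{1/2}$. Let $\vartheta=N^{-1}\sum ED_i$ be the net proportion moved above the reference centile, and let $\delta'=N^{-1}\sum P(D_i=-1)$.

**Theorem 3.** *(i) The test has size at most $\alpha+1/n$ over $\mathcal P_1$.*

*(ii) Let the natural law be in $\mathcal P_\delta$, let the bars be fixed, and let the trial scores have uniformly bounded densities on $(0,1]$. As $n\to\infty$, the power tends to one if*
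$$\vartheta\big/\{r_n+(\delta'/N)^{1/2}+1/N\}\to\infty .$$

*(iii) If $\delta\ge r(n,\delta)$, there are a trial design and an alternative with $\vartheta\ge c\,r(n,\delta)$ and $\delta'\le\delta$, against which every test of level $\alpha$ over $\mathcal P_\delta$ has power at most $\alpha+1/4$, for all $N$.*

Thus tracking affects power but not validity. Up to a logarithm, (3.1) is also the smallest effect that the natural history study allows a large trial to detect, provided it does not exceed $\delta$.

### 5.2 Enrollment

The rule of Wang, Zhang and Wei (2024) admits a patient of age $s$ and score $y$ if his centile is still positive at the final age $t$. Equivalently, $R(s,y)>R(t,0)$. Take as the bar the infimum of the scores with $\hat R(s,y)>\hat R(t,0)+2\hat\epsilon$. On the event in Theorem 1(i), every admitted patient satisfies the ideal rule. An eligible patient who is refused has $0<R(s,y)-R(t,0)\le4\hat\epsilon$, and such patients form at most a fraction $4B\hat\epsilon$ of the population of that age.

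## 6. Discussion

The gain from linking a patient's visits depends on the spacing of those visits. A protocol that enforces one exact interval discards the gain in rate, and a protocol that randomizes the interval retains it. For fixed $\delta>0$ the gain is a constant factor in sample size. The faster exponents describe strong tracking, with $\delta$ small relative to a power of $1/n$.

Some limitations remain. For schedules outside cases (b) and (c) of Theorem 2, we have no matching lower bound when $\delta$ is below the rate, and a logarithmic gap remains at rates near or below $n^{-1/2}$. The estimator uses the sampling law and the constants of the class. Its tuning constants were chosen to shorten the proofs, and we have not studied it numerically. Finally, (A2) treats the positive score as continuous, which is only an approximation for the integer scales used in DMD.

## Supplementary Materials

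### S1. Two lemmas

**Lemma 1.** *There is $C_0\ge1/b_0$ with the following property. If $b\ge b_0$, $q,\psi\in\mathcal H_b$ and $\|q-\psi\|_\infty\le\epsilon\le1$, then $q-\psi$ has Lipschitz constant at most $C_0\epsilon^{1-1/\beta}$.*

*Proof.* The case $\beta=1$ is immediate. Otherwise, fix $t$ and a subinterval of length $b_0\epsilon^{1/\beta}$ containing it. The Taylor polynomial of $q-\psi$ at $t$ is bounded by $C\epsilon$ there. Markov's inequality for polynomials bounds its derivative at $t$ by $C\epsilon^{1-1/\beta}$. ∎

**Lemma 2.** *Let $I,I_0\subset[0,b]$ have length $h$, let $0<\lambda\le2$, and let $K=\lceil C_1/h\rceil$ for a sufficiently large constant $C_1$. Then (2.2) has a solution with $\|u\|^2+\lambda\|v\|^2\le C\,d(K,\lambda)$.*

*Proof.* Write $d=d(K,\lambda)$. For bounded Borel $f$ put
$$\mathcal E_x=\int_0^{b-x}\{f(t+x)-f(t)\}^2dt,\qquad\mathcal E=\int\mathcal E_x\,\nu(dx),\qquad|f|_\lambda^2=\int_0^{a_2}f^2+\mathcal E/\lambda .$$
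We first prove that
$$|\bar f_I-\bar f_{I_0}|\le Cd^{1/2}|f|_\lambda+\eta\operatorname{osc}f.\tag{S.1}$$

Choose $p\in[a_1,a_2]$ with $\mathcal E_p\le\mathcal E$, and let $g$ be the $p$-periodic extension of $f|_{[0,p)}$. On $[0,b]$,
$$f(t)-g(t)=\sum_{1\le i\le t/p}\{f(t-ip+p)-f(t-ip)\},$$
so $\int_0^b(f-g)^2\le\mathcal E/a_1^2$. Since $d\ge K\lambda/3\ge\lambda/(3h)$,
$$|\bar f_I-\bar g_I|+|\bar f_{I_0}-\bar g_{I_0}|\le C(\mathcal E/h)^{1/2}\le Cd^{1/2}|f|_\lambda .\tag{S.2}$$

For $x\le a_2$ we have $p+x\le b$. Hence $\int\!\int_0^p\{g(t+x)-g(t)\}^2dt\,\nu(dx)\le C\mathcal E$. By Parseval's identity the left side equals $4p\sum_k|g_k|^2\Lambda(k/p)$, where the $g_k$ are the Fourier coefficients of $g$. Also $p\sum|g_k|^2\le\int_0^{a_2}f^2$. The Cauchy–Schwarz inequality now gives
$$\sum_{0<|k|\le K}|g_k|\le(2d)^{1/2}\Big[\sum_k|g_k|^2\{1+\Lambda(k/p)/\lambda\}\Big]^{1/2}\le Cd^{1/2}|f|_\lambda .\tag{S.3}$$

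Let $G(t)=h^{-1}\int_t^{t+h}g$, and let $G_K$ be its Fejér mean of degree $K$. By (S.3), $\operatorname{osc}G_K\le Cd^{1/2}|f|_\lambda$. Next,
$$|G(t+s)-G(t)|\le\min(1,|s|/h)\operatorname{osc}f\le(|s|/h)^{1/2}\operatorname{osc}f .$$
The Fejér kernel is at most $C\min\{K,1/(Ks^2)\}$ for $|s|\le p/2$. Therefore
$$\|G-G_K\|_\infty\le C(Kh)^{-1/2}\operatorname{osc}f\le(\eta/2)\operatorname{osc}f$$
for large $C_1$. Since $\bar g_I$ and $\bar g_{I_0}$ are values of $G$, these bounds and (S.2) prove (S.1).

The right side of (S.1) is a sum of two seminorms. Apply the Hahn–Banach theorem on the diagonal of the product space. It splits $f\mapsto\bar f_I-\bar f_{I_0}$ into two linear functionals, one dominated by each seminorm. By the Riesz theorem, the first equals $A_{u,v}$ with $\|u\|^2+\lambda\|v\|^2\le Cd$. The bound on the second is (2.2). ∎

### S2. Proof of Theorem 1

*Step 1: concentration.* We use Theorem 4 of Maurer and Pontil (2009). For $m\ge2$ i.i.d. variables in $[0,1]$ with sample variance $V$, the mean exceeds the sample mean by more than $(2V\ell/m)^{1/2}+7\ell/\{3(m-1)\}$ with probability at most $2e^{-\ell}$.

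Within one run, given the earlier batches, the values of $\xi$ in a batch are i.i.d. and satisfy $|\xi|\le2M$. Their sample variance is at most $2\overline{\xi^2}$. So, except with probability $5e^{-\ell}$, the left side of (2.3) bounds $|\bar\xi-E\xi|$ and, by Bernstein's inequality,
$$\overline{\xi^2}\le2E\xi^2+4M^2\ell/m.\tag{S.4}$$
There are at most $Cn^5$ combinations of grid point, batch, block and $\lambda$. With probability at least $1-1/n$, all these bounds hold. We work on this event.

*Step 2: a round keeps $q$ in the band.* Let $\tau=F(y_0\mid t_0)$ and $q=Q(\tau\mid\cdot)$. Then $\tau\ge F(0\mid b)$, so $q\in\mathcal H_b$ and $F\{q(t)\mid t\}=\tau$ on $[0,b]$. Suppose the current band contains $q$ and has width at most $\epsilon$. Then $\psi$ exists.

Put $\zeta=q-\psi$. By Lemma 1, $\zeta$ varies by at most $\eta\epsilon$ on each block, and $\zeta(t_0)=0$. By (A2),
$$e(t)-(1-\tau)=\varphi(t)\zeta(t),\qquad B^{-1}\le\varphi\le B.$$
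Thus $\operatorname{osc}e\le2B\epsilon$, and (2.2) gives $|A_{u,v}(e)-\bar\varphi_I\zeta(t)|\le4B\eta\epsilon$ for $t\in I$. Truncating the weights changes $A_{u,v}(e)$ by at most $(\|u\|^2+2B\epsilon\|v\|^2)/M\le2B\eta\epsilon$.

If $Y(T)=0$, then $X=X'=0$. Hence Assumption C gives $E\xi=\theta A_{u,v}(e)$ for the truncated weights, where
$$\theta^{-1}=\int\!\!\int_0^{1-x}S(t)\,dt\,\nu(dx).$$
Since $S\ge1/B$ and $x\le1/2$, we have $1\le\theta\le2B$. An accepted batch therefore satisfies
$$|\bar\xi_I-\sigma_I\zeta(t)|\le13B^2\eta\epsilon,\qquad\sigma_I=\theta\bar\varphi_I\in[B^{-1},2B^2].$$
So $\zeta(t)$ is within $13B^3\eta\epsilon=\epsilon/(8B^3)$ of $\bar\xi_I/\sigma_I$, and the new band contains $q$.

To bound its width, assume by symmetry that $x=B\bar\xi_I\ge0$. The old band extends at most $\epsilon$ above $\psi$. The new width is therefore at most
$$\min(\epsilon,x)-\frac{x}{2B^3}+\frac{\epsilon}{4B^3}\le\Big(1-\frac1{4B^3}\Big)\epsilon .$$
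By induction, $|\hat R-R|$ is at most the final $\epsilon$ at each grid point.

By (A2), $R$ is $B^2$-Lipschitz in $y$. For $s<t$ and $\tau=F(y\mid t)$, Lemma 1 with $\psi=0$ gives
$$|F(y\mid s)-\tau|\le B|Q(\tau\mid t)-Q(\tau\mid s)|\le BC_0(t-s).$$
Thus $R$ is $B^2C_0$-Lipschitz in $t$, and $\|\hat R-R\|_\infty\le\hat\epsilon$.

*Step 3: the number of patients used.* In a round with $\epsilon\ge1/n$, consider the grid value $\lambda\in((\delta+\epsilon)/2,\ \delta+\epsilon]$. Let $K_\epsilon\le C\epsilon^{-1/\beta}$ be the integer in Lemma 2, and put $d_\epsilon=d(K_\epsilon,\delta+\epsilon)$.

If $X\ne X'$, then either the patient crosses $q$, or one of his scores lies between $q$ and $\psi$. Given the ages, and before conditioning on enrollment, this has probability at most $\delta+2B\epsilon$. Lemma 2 yields
$$E\xi^2\le2\theta\{(\delta+2B\epsilon)\|v\|^2+\|u\|^2\}\le Cd_\epsilon,\qquad M\le Cd_\epsilon/\epsilon .$$
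By (S.4), condition (2.3) holds once $m\ge C\ell d_\epsilon/\epsilon^2$. Batch sizes double, so the whole round needs at most $C\ell d_\epsilon/\epsilon^2$ patients.

Write $r_n=K_*^{-\beta}$ and $d_*=d(K_*,\delta+r_n)$, so that $d_*/r_n^2\le n/\log n$. If $\epsilon\ge C_2r_n$ with $C_2$ large, then $K_\epsilon\le K_*$. As $d(K,\lambda)/\lambda$ decreases in $\lambda$, it follows that $d_\epsilon\le(\epsilon/r_n)d_*$. The values of $\epsilon$ decrease geometrically, so all such rounds together need at most
$$\sum_{\epsilon\ge C_2r_n}\frac{C\ell d_*}{r_n\epsilon}\le\frac{Cn}{C_2}\le n$$
patients. The final $\epsilon$ is therefore below $\max(C_2r_n,1/n)$. With (3.2), this proves (i).

*Step 4: the chart.* By (A2) and (i),
$$\mathbb U(F-2B\hat\epsilon)\le\hat F\le\mathbb U(F+2B\hat\epsilon)\tag{S.5}$$
at every $(t,y)$. Given the ages, the $n_0$ ranks are i.i.d. uniform, because $S(b_0)=1$. Part (ii) follows from the inequality $P\{\sup_{0\le\tau\le1}|\mathbb U(\tau)-\tau|>x\mid n_0\}\le2e^{-2n_0x^2}$ (Massart, 1990). The count $n_0$ is binomial with success probability at least $b_0/2$. Part (iii) then follows from (S.5), the asymptotic equicontinuity of the uniform empirical process, and Donsker's theorem. ∎

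### S3. Proof of Corollary 1

The formulas for $d$ and $r_n$ derived here do not use Theorem 2.

(i) For a lattice law, choose a support point $p=is$. Then $\Lambda(k/p)=0$ whenever $i$ divides $k$, so $\lfloor K/i\rfloor\le d\le K$.

For a nonlattice law, $\Lambda$ is continuous and positive on $(0,\infty)$, and $\Lambda^{1/2}(\omega-\omega')\le\Lambda^{1/2}(\omega)+\Lambda^{1/2}(\omega')$. Fix an integer $J$, and let $4\lambda^{1/2}$ be below the minimum of $\Lambda$ on $[1/a_2,J/a_1]$. Then the indices $k$ with $\Lambda(k/p)\le\lambda^{1/2}$ are more than $J$ apart. Hence $d\le1+K/J+K\lambda^{1/2}$. Thus $d=o(K)$ as $K\to\infty$ and $\lambda\to0$, which gives the claim.

(ii) Continuity, positivity and the Riemann–Lebesgue lemma give $\inf_{\omega\ge1/a_2}\Lambda(\omega)>0$. So $d\asymp K\lambda$, and the expression in (3.1) is of order $\delta K^{2\beta+1}+K^{\beta+1}$.

(iii) Here $2\Lambda(\omega)=1-\cos(2\pi\omega x_0)\sin(2\pi\omega\kappa)/(2\pi\omega\kappa)$. This is at least $c\min(1,\kappa^2\omega^2)$, and has that order at $\omega=k/x_0$. Therefore
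$$d\asymp\sum_{k\le K}\big[\lambda+\min\{1,\lambda/(\kappa k)^2\}\big],$$
which has the stated order.

(iv) Let the support be $x_1,\dots,x_j$. By Weyl's theorem, the vectors $k(x_2/x_1,\dots,x_j/x_1)$ are equidistributed modulo one. Hence
$$\lim_{K\to\infty}\frac1K\sum_{k\le K}\frac{\delta}{\delta+\Lambda(k/x_1)}\asymp\int_{[-1/2,1/2]^{j-1}}\frac{\delta\,dz}{\delta+|z|^2}\asymp\rho_j(\delta).$$
For another $p$, let $k'$ be the integer nearest to $kx_1/p$. Then $|k/p-k'/x_1|\le C_\nu\Lambda^{1/2}(k/p)$. Since $\Lambda^{1/2}$ is Lipschitz, $\Lambda(k'/x_1)\le C_\nu\Lambda(k/p)$. The map $k\mapsto k'$ has bounded multiplicity, and $0\le k'\le CK$. Thus $d(K,\delta)\asymp K\rho_j(\delta)$ for large $K$. This gives $r_n$, and Theorem 2(ii)(a) gives the risks. ∎

### S4. Proof of Theorem 2

The upper bounds follow from Theorem 1(i) and (S.5), since the losses are bounded.

For the lower bounds we use two standard facts (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose data laws $P_0,\dots,P_J$ have targets that are pairwise at least $s$ apart. The minimax risk is at least a constant times $s$ in either of two cases: $J=1$ and $\mathrm{KL}(P_1,P_0)\le1$; or $J\ge2$ and $\max_i\mathrm{KL}(P_i,P_0)\le(\log J)/10$. All processes below have $S\equiv1$.

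*Step 1: two models.* For $\|f\|_\infty\le\epsilon\le1/4$, let
$$F_f(y\mid t)=y+2f(t)\,y(1-y).$$
This satisfies (A2). Its quantile function $Q_f(\tau\mid t)$ is a smooth function of $(\tau,f(t))$. By the chain rule, (A3) holds when the $\beta$-Hölder norm of $f$ is small enough.

We have $F_f(1/2\mid t)=1/2+f(t)/2$ and $R_f(t,1/2)=1/2+\{f(t)-f(0)\}/2+O(\epsilon^3)$. For small $\epsilon$, it follows that
$$\operatorname{osc}(f-f')\ge\epsilon/2\quad\Longrightarrow\quad\min(\|F_f-F_{f'}\|_\infty,\|R_f-R_{f'}\|_\infty)\ge c\epsilon\tag{S.6}$$
for any two such functions $f$ and $f'$.

*Model I* is $Y(t)=Q_f(U\mid t)$, which lies in $\mathcal P_0$. If $f(T+\Delta)=f(T)$ almost surely, the two scores coincide. The chi-square bound then gives
$$\mathrm{KL}(P_f,P_0)\le Cn\int_0^1f^2.\tag{S.7}$$
Taking $f\equiv cn^{-1/2}$ shows that $\mathcal M_F\ge cn^{-1/2}$ in all cases.

*Model II*, for $\delta>0$, uses independent uniform variables $Z,U,U_0,U_1,\dots$. With probability $1-\delta/2$ set $U(t)\equiv U$. Otherwise set $U(t)=U_{\lfloor t/a_1\rfloor}$, which makes its values at the two visits independent. Let $V(t)=1\{U(t)\le1/2+f(t)\}$, and put
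$$Y(t)=\begin{cases}1-(1-Z)^{1/2},&V(t)=1,\\ Z^{1/2},&V(t)=0.\end{cases}$$
The marginal law is $F_f$.

A crossing between $s$ and $t$ requires either $V(s)\ne V(t)$, or that $Y(s)$ lie between $Q_f(\tau\mid s)$ and $Q_f(\tau\mid t)$. These events have probabilities at most $\delta/2+2\epsilon$ and $\epsilon$. So Assumption B holds if $\epsilon\le\delta/6$.

When $f=0$, the two discordant values of $\{V(s),V(t)\}$ at the visits each have probability $\delta/8$. The two concordant values each have probability at least $3/8$. Under $f$, the former probabilities change by at most $|f(t)-f(s)|+\delta\{|f(s)|+|f(t)|\}$, and the latter by at most $C\{|f(s)|+|f(t)|\}$. The scores are functions of this pair and $Z$, so the chi-square bound gives
$$\mathrm{KL}(P_f,P_0)\le Cn\Big[\int_0^1f^2+\frac1\delta\int\!\!\int_0^{1-x}\{f(t+x)-f(t)\}^2dt\,\nu(dx)\Big].\tag{S.8}$$

*Step 2: the perturbation.* Let $m$ be $n$ or $n/\log n$, and suppose $\delta\ge r(m,\delta)=K_*^{-\beta}$. Put $K=K_*+1$, choose $p$ attaining $d(K,\delta)$, and define
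$$w_k=\frac{\delta}{\delta+\Lambda(k/p)},\qquad W=\sum_{k\le K}w_k,\qquad f(t)=\frac\epsilon W\sum_{k\le K}w_k\cos(2\pi kt/p),$$
where $\epsilon=c_1K^{-\beta}$ and $c_1$ is small. Then $\|f\|_\infty=f(0)=\epsilon\le\delta/6$. The $i$th derivative of $f$ is at most $C\epsilon K^i$, so its $\beta$-Hölder norm is at most $Cc_1$.

By the maximality of $K_*$,
$$m<K^{2\beta}d(K,\delta+K^{-\beta})\le2K^{2\beta}W.$$
For $f$ and each of its translates, (S.8) and Parseval's identity give
$$\mathrm{KL}\le\frac{Cn\epsilon^2}{W^2}\sum_kw_k^2\{1+\Lambda(k/p)/\delta\}=\frac{Cn\epsilon^2}{W}\le\frac{Cc_1^2\,n}{m}.\tag{S.9}$$
Since $f$ has mean zero over a period, $\operatorname{osc}f\ge\epsilon$. Taking $m=n$ and using (S.6) proves (i).

*Step 3: the logarithm.* Take $m=n/\log n$. By Chebyshev's inequality, $\{f>\epsilon/2\}$ occupies at most a fraction $2\sum w_k^2/W^2$ of a period. Choose a maximal set $t_1,\dots,t_J$ modulo $p$ with $f(t_i-t_j)\le\epsilon/2$ for $i\ne j$. The corresponding translates of $\{f>\epsilon/2\}$ cover the period. Hence
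$$J\ge\frac{W^2}{2\sum w_k^2}\ge\frac W2.$$
The difference of two of the functions $f(\cdot-t_i)$ has mean zero and reaches $\epsilon/2$. So these functions, together with $0$, are pairwise separated as in (S.6). If $\log J\ge c\log n$, then (S.9) with small $c_1$ gives the lower bound $cr_n$.

In case (a), $W\ge cmr_n^2\ge cn^{2\gamma}/\log n$, which suffices. In case (c) with $\delta\ge r_n$, all the $w_k$ are of order $\delta$. Then $J\ge cK\ge cm^{1/(2\beta+1)}$, which also suffices.

In case (b), use Model I with $p=s$, $w_k=1$ and $K=\lceil m^{1/(2\beta+1)}\rceil$. Then $J\ge K/2$, and (S.7) gives $\mathrm{KL}\le Cn\epsilon^2/K\le Cc_1^2\log n$. With (3.2), this yields the lower bound $cr_n$ already over $\mathcal P_0$.

*Step 4: case (c) with $\delta<r_n$.* Corollary 1(ii) now gives $r_n\le C(\log n/n)^{\beta/(\beta+1)}$. It is enough to prove a lower bound of this order over $\mathcal P_0$.

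Let $h^{\beta+1}=c_2\log n/n$, $\epsilon=h^\beta$, $J=\lfloor a_1/h\rfloor$ and $t_j=(j-1/2)h$. Take a smooth $\phi$ supported in $(-1/2,1/2)$ with $\phi(0)=1$. For independent fair bits $\omega_j$, set $Y(t)=Q(U\mid t)$ with
$$Q(\tau\mid t)=\tau+c_1\epsilon\sum_{j\le J}\omega_j\,\phi\Big(\frac{t-t_j}h\Big)\phi\Big(\frac{\tau-1/2}\epsilon\Big).$$
For small $c_1$, each such law is in $\mathcal P_0$, and $R(t,y)=F(y\mid t)$.

Second visits occur after age $a_1$. So $\omega_j$ affects the data only through patients whose $(T,U)$ lies in the box $|T-t_j|<h/2$, $|U-1/2|<\epsilon/2$. The boxes are disjoint, with a common probability $\pi_0\le2h^{\beta+1}$. For small $c_2$, the expected number $J(1-\pi_0)^n$ of empty boxes tends to infinity. Their indicators are negatively correlated, since $1-2\pi_0\le(1-\pi_0)^2$. By Chebyshev's inequality, some box is empty with probability tending to one.

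Condition on all $(T_i,\Delta_i,U_i)$, let $j$ be the first empty box, and condition also on the other bits. The data are then fixed, while $F(1/2\mid t_j)$ takes two equally likely values at least $c_1\epsilon/2$ apart. The Bayes risk for both targets is therefore at least $c\epsilon$. ∎

### S5. Proof of Theorem 3

For (i) and (ii), condition on natural history data in the event of Theorem 1(i). Then $\hat D_i\le D_i$.

(i) Let $O_t=\{Y(t)>0,\ R(t,Y(t))>z\}$ and $E_i=\{Y(s_i)>l_i\}$. The probability $P(O_t)=\min\{S(t),1-F(z\mid0)\}$ is nonincreasing in $t$. The events $O_{s_i}$ and $E_i$ are nested, since both are upper sets in $Y(s_i)$. Thus
$$P(O_{t_i}\cap E_i)\le\min\{P(O_{s_i}),P(E_i)\}=P(O_{s_i}\cap E_i).$$
So $E\hat D_i\le ED_i\le0$ under the null hypothesis. Given all the $|\hat D_i|$, the nonzero terms are independent signs with nonpositive means. Hoeffding's inequality bounds the rejection probability by $\alpha$.

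(ii) If $\hat D_i\ne D_i$, then some positive score of patient $i$ has $|R-z|\le2\hat\epsilon$. Since $R(t,\cdot)$ has slope at least $B^{-2}$, this has probability $O(r_n)=o(\vartheta)$. Hence
$$E\sum\hat D_i=N\vartheta\{1+o(1)\},\qquad E\sum\hat D_i^2=O\{N(\vartheta+\delta')\}=o(N^2\vartheta^2).$$
By the Chebyshev and Markov inequalities, the statistic is $N\vartheta\{1+o_p(1)\}$ and the critical value is $o_p(N\vartheta)$.

(iii) Take $f$ from Step 2 of Section S4 with $m=n$, and choose $t>0$ with $f(t)\le0$. Set $s_i=l_i=0$, $t_i=t$ and $z=1/2$. Let the natural history follow Model II with perturbation $-f$, and let the treated patients follow Model II with perturbation $0$.

The reference centile has level $1/2-\epsilon/2$, and its value at age $t$ is at most $1/2-\epsilon/2$. The treated scores are uniform, so $\vartheta\ge\epsilon/2$. A downward crossing requires a change of score, so $\delta'\le\delta$.

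Compare this with the null hypothesis under which both groups have perturbation $0$. The trial data have the same law in both cases. By (S.9) and Pinsker's inequality, the natural history data laws are within $1/4$ in total variation for small $c_1$. The power is therefore at most $\alpha+1/4$. ∎
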